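\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\nxt}{\operatorname{next}}

\begin{document}

\title{A Sharp Threshold Condition for Event-Triggered Practical Fixed-Time Control of Constrained Uncertain Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which constrained tracking tasks a smooth adaptive law can solve when it acts through an event trigger. The plant is a single-input pure-feedback system with bounded disturbances and unknown nonlinearities from given uniformly bounded, uniformly Lipschitz families. Starting anywhere in a compact set, it must stay in a box and track a reference within a given tolerance from a given time on. We call a trigger \emph{complete} if every task that some bounded causal controller solves with positive slack is also solved through that trigger, with the same settling time, by a smooth time-varying law that does not read the held input. Let $D$ bound the disturbance in the input channel. We prove that a fixed threshold $\vartheta$ is complete if and only if $\vartheta>2D$, and that a relative threshold with slope in $(0,1)$ and positive offset is complete for every $D$. For the switched threshold we bound the critical $D$ from both sides. The self-triggered rule of Gong et al.\ is incomplete even for $D=0$, and so is continuous transmission. In the complete cases one adaptive parameter suffices, and the inter-event times have a positive lower bound. The result concerns existence and does not optimize gains or update rates.
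\end{abstract}

\section{Introduction}

Many controllers for uncertain nonlinear systems share one architecture. A smooth law, often with adaptive parameters, computes a command. A trigger decides when the command is sent, and the actuator holds the last value received. Xing et al.\ \cite{xing} developed this architecture with fixed, relative and switched thresholds. Gong et al.\ \cite{gong} applied it to practical fixed-time tracking under full-state constraints, added a self-triggered rule, and compared the four strategies in simulation.

Designs for unknown pure-feedback plants, such as \cite{br,guo}, give sufficient conditions for tracking. They do not say whether their architecture can solve every task that is solvable at all. Under state constraints this is a real issue. The controller may have to choose between two distinct maneuvers, and continuous feedback cannot make such a choice for all initial states \cite{sontag,lamport}. Further obstructions to continuous safe feedback are given in \cite{kk}.

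Converse theorems avoid these obstructions by enlarging the class of controllers. They use discontinuous feedback \cite{clss,cs}, nearly time-optimal patchy feedback \cite{ab}, hybrid feedback with logic variables \cite{pgt}, or finite abstractions \cite{liu}. In each case the designer chooses the discontinuities. In the architecture of \cite{xing,gong}, the only discontinuity is a prescribed trigger on one scalar signal.

Triggers are usually compared by their performance at a given transmission rate \cite{astrom,ah}. In nonlinear design, the triggering error is dominated \cite{xing,gong} or compensated by an additional state \cite{sb}. Here we compare triggers by the tasks they make solvable. A sufficiently coarse trigger turns out to remove the limitations of smooth laws entirely, and a fine one does not. The contributions are as follows, for the plants and tasks of Section~\ref{sec2} and for laws that do not read the held input.

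\begin{itemize}
\item We prove a converse theorem for the architecture. Suppose that the held input cannot rise through some level without a jump that uniformly exceeds $2D$, the peak-to-peak size of the input disturbance. Then every task that a bounded causal controller solves with positive slack is solved by a smooth time-varying law with one adaptive parameter. The initial set, constraints, tolerance and settling time are unchanged. No sign or monotonicity condition is placed on the nonlinearities.
\item We show that the constant $2D$ is sharp. If the threshold never exceeds $2D$, the disturbance can turn the trigger into a continuous backlash. Explicit feasible third-order tasks are then unsolvable by any smooth law of any finite dimension.
\item We classify the four strategies of \cite{gong}. The answer is exact for the fixed, relative and self-triggered strategies, and consists of two-sided bounds for the switched one.
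\end{itemize}

The reduction to a finite-memory controller uses known ideas: control with a guide \cite{ks}, completeness through robustness \cite{liu}, and the subset construction \cite{reif}. Storing a finite memory in a clocked differential equation follows \cite{branicky}. The examples are instances of the obstructions in \cite{sontag,lamport}. The new steps are Lemmas~\ref{decide} and~\ref{cont}, which meet at the constant $2D$, and the construction built on Lemma~\ref{decide}.

Section~\ref{sec2} formulates the problem. Section~\ref{sec3} constructs the controller and proves the main theorem. Section~\ref{sec4} gives the examples, and Section~\ref{sec5} concludes.

\section{Problem Formulation and Preliminaries}\label{sec2}

\subsection{System Model}

For $n\ge2$, consider the plant of \cite{gong} with disturbances:
\begin{equation}\label{plant}
\begin{cases}
\dot x_i=h_i(x_1,\dots,x_{i+1})+\omega_i(t),& i<n,\\
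\dot x_n=g(t)+h_n(x)+\omega_n(t).
\end{cases}
\end{equation}
Here $g$ is the input. The $\omega_i$ are measurable with $|\omega_i|\le D_i$, and $D:=D_n$. Vectors carry the maximum norm. The constraint set is the box $X=\prod_i(-\rho_{i1},\rho_{i2})$, where all $\rho_{i1},\rho_{i2}>0$. Write $x=(z,w)$ with $w=x_n$, and correspondingly $X=Z\times I$. Put $F=(h_1,\dots,h_{n-1})$.

\begin{assumption}\label{as}
The unknown pair $(F,h_n)$ ranges over a given nonempty product family $\mathcal F\times\mathcal H$. All its functions are bounded by $L$ and are $L$-Lipschitz on $\overline X$.
\end{assumption}

We extend these functions to $\R^n$ by clipping each coordinate to the closed box. This preserves both bounds. The families may be infinite-dimensional and may contain plants with opposite virtual control directions.

A \emph{task} consists of these data, a compact set $K\subset X$, a reference $x_r$, and numbers $\varepsilon,T>0$. For every plant, every disturbance and every $x(0)\in K$, it requires
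\begin{equation}\label{spec}
x(t)\in X\ \ (t\ge0),\qquad |x_1(t)-x_r(t)|<\varepsilon\ \ (t\ge T).
\end{equation}
This is practical fixed-time tracking on $K$.

A \emph{bounded causal controller} is any map $\Gamma$ from continuous measurements $y:[0,\infty)\to\R^n$ to measurable inputs bounded by a constant $\bar u$, such that $\Gamma(y)$ on $[0,t]$ depends only on $y$ on $[0,t]$. It may be discontinuous, may identify the plant, and may have unlimited memory.

\begin{definition}\label{feas}
A task is \emph{feasible} if there are a bounded causal controller $\Gamma$ and a slack $\delta\in(0,1]$ with the following property. Let $x$ solve \eqref{plant} on some $[0,t']$, for any plant of the family, with $g=\Gamma(y)$ and
\[
\operatorname{dist}(x(0),K)\le\delta,\quad |\omega_i|\le D_i+\delta,\quad |y-x|\le\delta .
\]
Then $\operatorname{dist}(x(t),\R^n\setminus X)>\delta$ on $[0,t']$, and $|x_1(t)-x_r(t)|<\varepsilon-\delta$ for $T\le t\le t'$.
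\end{definition}

\subsection{Smooth Laws and Triggers}

A \emph{smooth law} is a system
\begin{equation}\label{law}
d=k(t,x,\xi),\qquad \dot\xi=A(t,x,\xi),\qquad \xi(0)=\xi_0,
\end{equation}
where $\xi$ has any finite dimension and $k,A$ are $C^1$ for $x\in X$. As in \cite{xing,gong}, the law does not read the held input $g$.

A \emph{threshold} is a function $\varphi:\R\to\R$, possibly discontinuous, such that
\begin{equation}\label{growth}
0<\varphi_0\le\varphi(g)\le\theta|g|+\varphi_1,\qquad 0\le\theta<1,
\end{equation}
for some constants $\varphi_0,\varphi_1,\theta$. Its trigger sets $t_0=0$ and $g(t)=d(t_l)$ on $[t_l,t_{l+1})$, where
\begin{equation}\label{trigger}
t_{l+1}=\inf\{t>t_l:\ |d(t)-d(t_l)|\ge\varphi(d(t_l))\}.
\end{equation}
For continuous $d$, we have $|d-g|<\varphi(g)$ at all times, and each event changes $g$ to $g\pm\varphi(g)$. Hence, for $M>\varphi_1$,
\begin{equation}\label{sat}
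d(t)=\pm M\ \Longrightarrow\ \pm g(t)\ge M_1:=\frac{M-\varphi_1}{1+\theta}.
\end{equation}
We attach two numbers in $(0,\infty]$ to a threshold:
\begin{equation}\label{stars}
\begin{aligned}
\varphi_*&=\sup_{a\in\R}\ \inf\{\varphi(g):\ g<a\le g+\varphi(g)\},\\
\varphi^*&=\sup_{g\in\R}\varphi(g).
\end{aligned}
\end{equation}
The first measures the largest jump that a rising held value cannot avoid. Clearly $\varphi_*\le\varphi^*$.

\begin{definition}
A law \emph{solves} a task through a trigger if all closed-loop solutions from $K$ exist on $[0,\infty)$, have finitely many events in bounded intervals, and satisfy \eqref{spec}. A trigger is \emph{complete at level $D$} if every feasible task with $D_n=D$ is solved through it by some smooth law.
\end{definition}

We need two lemmas. The first states standard properties of the backlash, or play, operator.

\begin{lemma}[{\cite[Ch.~2]{bs}}]\label{play}
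For $D\ge0$ there is a causal operator $d\mapsto v=\mathcal B[d]$ on continuous functions such that $v(0)=d(0)$ and $|v-d|\le D$. The function $v$ is nonincreasing on intervals where $v>d-D$ and nondecreasing on intervals where $v<d+D$. Moreover,
\[
\max_{[0,t]}|\mathcal B[d]-\mathcal B[\tilde d]|\le\max_{[0,t]}|d-\tilde d| .
\]
\end{lemma}

The second reduces a feasible task to two operations: reading $z$ on a finite grid, and holding $w$ near a value found in a table.

\begin{lemma}\label{finite}
For every feasible task there are
\begin{itemize}
\item numbers $\tau>\tau_0>0$, $B\ge L+\max_iD_i+1$ and $r=B\tau_0$;
\item a finite set $Q$ with every point of $Z$ within $r$ of $Q$;
\item finite sets $\mathcal M=\{1,\dots,\bar m\}$ and $V\subset I$;
\item maps $\out_j:\mathcal M\times Q\to V$ and $\nxt_j:\mathcal M\times Q\to\mathcal M$ for $j\ge0$,
\end{itemize}
with the following property. Let $x$ solve \eqref{plant} on $[0,\infty)$ with $x(0)\in K$. Let $q_j\in Q$, $m_0=1$ and $m_{j+1}=\nxt_j(m_j,q_j)$. Suppose that, for every $j$:
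\begin{itemize}
\item[(P1)] if $z(j\tau)\in Z$, then $|z(j\tau)-q_j|\le4r$;
\item[(P2)] $w\in I$ on $[j\tau,(j+1)\tau]$, and $|w-\out_j(m_j,q_j)|\le r$ on $[j\tau+\tau_0,(j+1)\tau]$.
\end{itemize}
Then \eqref{spec} holds. If $\mathcal F$ has one element, one can take $\bar m=1$.
\end{lemma}

Its proof is in the Appendix.

\section{Controller and Trigger Program}\label{sec3}

\subsection{Controller Design}\label{design}

Fix a feasible task and a threshold with $2D<\varphi_*$. By \eqref{stars}, there are $a\in\R$ and $\kappa\in(0,1]$ such that successive held values $g^-,g^+$ satisfy
\begin{equation}\label{gap}
g^-<a\le g^+\ \Longrightarrow\ g^+-g^-\ge2D+2\kappa .
\end{equation}
Put
\[
P=L+D+1,\qquad R=|a|+P+4,\qquad \eta=\kappa^2/32 .
\]
Let $\sigma$ be a nondecreasing $C^\infty$ function with $\sigma(s)=\operatorname{sign}s$ for $|s|\ge1$.

Reading $z$ on a grid requires binary decisions that always finish on time. We obtain them from positive feedback about an accelerating point. To stay balanced on that point, the held input has to follow its velocity and so has to cross $a$. The disturbance cannot cancel the jump at that crossing.

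\begin{lemma}\label{decide}
Let $M$ be such that $M_1>P+R$. There is $e_0>0$ with the following property. Suppose that on $[-R,R]$
\begin{equation}\label{gadget}
\dot s=g+p(t)-t,\qquad d=M\sigma\big((s+e(t))/\eta\big).
\end{equation}
Here $e$ is continuous with $|e|\le e_0$. The function $p$ is measurable, satisfies $|p|\le P$, and takes values in an interval $[p_-,p_+]$ of length at most $2D+\kappa$. The input $g$ is produced by the trigger from any initial held value with $|g|\le M$ and $|d-g|<\varphi(g)$.

Then either $s>0$ and $d=M$ throughout $[R-1,R]$, or $s<0$ and $d=-M$ throughout $[R-1,R]$. The first case occurs if $s(-R)\ge2\eta$, and the second if $s(-R)\le-2\eta$.
\end{lemma}

\begin{proof}
Let $C$ be a Lipschitz constant of $s\mapsto M\sigma(s/\eta)$, and put
\[
\Delta=\min\Big\{\frac\kappa4,\frac{\kappa}{2C(M+P+R)}\Big\},
\]
\[
e_0=\min\Big\{\frac\eta2,\frac{\kappa\Delta}{16},\frac{\kappa}{8C}\Big\}.
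\]
If $s\ge3\eta/2$, then $d=M$, and \eqref{sat} gives $\dot s\ge M_1-P-R>0$. So the inequality $s\ge2\eta$ persists once it holds. The same is true of $s\le-2\eta$. It therefore suffices to rule out
\begin{equation}\label{balanced}
|s|<2\eta\quad\text{on }[-R,R-1].
\end{equation}

Assume \eqref{balanced}. If $g\ge a$ throughout $[-R+2,-R+3]$, then $\dot s\ge1$ there. If $g<a$ throughout $[R-3,R-2]$, then $\dot s\le-1$ there. Both are impossible, since $4\eta<1$. Hence some event $t^*\in(-R+2,R-2]$ has $g^-<a\le g^+$.

There is no event in $[t^*-\Delta,t^*)$. Indeed, on $[t^*-\Delta,t^*]$ the command varies by at most $C((M+P+R)\Delta+2e_0)<\kappa$, whereas $g^+-g^-\ge2\kappa$. Thus $g=g^-$ on $[t^*-\Delta,t^*)$, and $d(t^*-\Delta)<g^+=d(t^*)$. Since $\sigma$ is nondecreasing,
\[
-2e_0<s(t^*)-s(t^*-\Delta)\le\Delta(g^-+p_+-t^*)+\Delta^2/2 .
\]
By the choice of $\Delta$ and $e_0$, this gives
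\begin{equation}\label{before}
g^-+p_+-t^*\ge-\kappa/4 .
\end{equation}

Now let $t\in[t^*,t^*+\kappa/2]$. As long as $g\ge g^+-\kappa/4$, \eqref{gap} and \eqref{before} give
\begin{equation}\label{after}
\dot s\ge g^+-\frac\kappa4+p_--t\ge\frac\kappa2-(t-t^*)\ge0 .
\end{equation}
Then $s(t)\ge s(t^*)$, so $d(t)\ge g^+-2Ce_0\ge g^+-\kappa/4$. The next held value is therefore again at least $g^+-\kappa/4$. Events are finite in number because $d$ is uniformly continuous. By induction over them, \eqref{after} holds on the whole interval. Integration gives $s(t^*+\kappa/2)-s(t^*)\ge\kappa^2/8=4\eta$, which contradicts \eqref{balanced}.
\end{proof}

We now build the law from the data of Lemma~\ref{finite}. Let $N=|Q|$.

\textbf{Step 1: Constants.} Only finitely many different tables $(\out_j,\nxt_j)$ exist. For each table choose pairwise distinct \emph{levels} $\ell(m,q)\in I$ with $|\ell(m,q)-\out_j(m,q)|\le r/2$. Choose $\mu\in(0,r/2]$ so that the levels of each table are at least $2\mu$ apart. Require also that all levels, and the $w$-coordinates of all points of $K$, are at least $\mu$ from the ends of $I$.

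For $q\in Q$ let $b_q:\R^{n-1}\to[-1,1]$ be $C^\infty$, with $b_q(z)=1$ for $|z-q|\le2r$ and $b_q(z)=-1$ for $|z-q|\ge3r$. Let $C_b$ be a common Lipschitz constant. Put $c=R^2+4$ and choose $M$ so that
\begin{equation}\label{M}
M_1-P\ge\max\{2c+10,\ 2N|I|/\tau_0\},
\end{equation}
where $|I|$ is the length of $I$. Then choose $\lambda>0$ so that
\begin{equation}\label{lam}
\begin{aligned}
\lambda\,(2+2R(M+B))&\le\mu/4,\\
\lambda\,(2RL(M+B)+2cC_bB)&\le\kappa,\\
\lambda\,(2NR+2N+1)&<\tau_0/2 .
\end{aligned}
\end{equation}
In particular, $\lambda\le\mu/40$.

\textbf{Step 2: Sorting commands.} Let $\Lambda$ be a nonempty set of levels from one table. Choose a $C^\infty$ function $H_\Lambda:\R\to[-M,M]$ such that
\begin{itemize}
\item $H_\Lambda=-M$ on $[\ell+\lambda/2,\ell+3\lambda]$ for each $\ell\in\Lambda$, and on $[\max\Lambda+\lambda/2,\infty)$;
\item $H_\Lambda=M$ at every $w\le\max\Lambda$ that lies outside all the intervals $(\ell-\lambda/2,\ell+4\lambda)$, $\ell\in\Lambda$.
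\end{itemize}

\textbf{Step 3: Phases.} Fix a period $[j\tau,(j+1)\tau]$ and $m\in\mathcal M$. Enumerate $Q$ as $q^1,\dots,q^N$ so that the levels $\ell_i=\ell(m,q^i)$ increase. Put $\Lambda_i=\{\ell_1,\dots,\ell_i\}$. The period consists of the phases
\[
\mathrm{Sort}_1,\ \mathrm{Test}_1,\ \mathrm{Sort}_2,\dots,\mathrm{Test}_{N-1},\ \mathrm{Sort}_N,\ \mathrm{Hold}.
\]
Intervals of length $\lambda/(M+B)$, called \emph{joints}, are placed between consecutive phases and at both ends of the period.

$\mathrm{Sort}_i$ lasts $\tau_0/(2N)$ and uses the command $k_m=H_{\Lambda_i}(w)$.

$\mathrm{Test}_i$ lasts $2R\lambda$. Let $\bar t$ be its midpoint and $t'=(t-\bar t)/\lambda\in[-R,R]$. For $w\ge\ell_i-\mu/2$ it uses
\begin{equation}\label{test}
k_m=M\sigma(s/\eta),\qquad s=\frac{w-\ell_i}{\lambda}-\frac{t'^2}{2}-c\,b_{q^i}(z).
\end{equation}
For $w\le\ell_i-\mu$ it uses $k_m=H_{\Lambda_i}(w)$. In between it uses a smooth convex combination of the two.

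Hold fills the remaining time. By \eqref{lam}, it has positive length and begins before $j\tau+\tau_0$. The timing of the phases does not depend on $m$.

\textbf{Step 4: Command and adaptive law.} Let $\psi:\R\to[0,1]$ be $C^\infty$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. In the Sort and Test phases set
\[
k(t,x,\xi)=\sum_{m\in\mathcal M}\psi(\xi-m)\,k_m(t,x).
\]
In Hold set $k=H_\Lambda(w)$, where $\Lambda$ contains all levels of the current table. In the joints, pass from one formula to the next by smooth convex combinations in time, with $k=0$ near the multiples of $\tau$.

The adaptive law is
\begin{equation}\label{adapt}
\dot\xi=-\chi(t)\,(\xi-\beta(w)),\qquad\xi(0)=1 .
\end{equation}
Here $\chi\ge0$ is $C^\infty$ and $\tau$-periodic, is supported inside the Hold phases, and has integral $\ln(4\bar m)$ over a period. The $C^\infty$ function $\beta:\R\to[1,\bar m]$ is chosen once for each table and equals $\nxt_j(m,q)$ within $\mu/2$ of $\ell(m,q)$.

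The resulting law is $C^\infty$, is defined for all $x\in\R^n$, and satisfies $|k|\le M$. The first derivatives of $k$ are bounded, because there are finitely many tables.

\subsection{Multi-Threshold and Self-Triggered Strategies}\label{cases}

We evaluate \eqref{stars} for the strategies of \cite{gong}. Throughout, $\vartheta,\vartheta_1,G>0$ and $0<\theta<1$.

First observe that $g+\varphi(g)\ge a>\varphi_1$ forces $g\ge(a-\varphi_1)/(1+\theta)$. Letting $a\to\infty$ shows that
\begin{equation}\label{mono}
\varphi_*=\varphi^*\quad\text{if $\varphi$ is a nondecreasing function of $|g|$.}
\end{equation}

\textbf{Case 1:} \emph{Fixed-threshold strategy.} Here $\varphi\equiv\vartheta$, so $\varphi_*=\varphi^*=\vartheta$.

\textbf{Case 2:} \emph{Relative-threshold strategy.} Here $\varphi(g)=\theta|g|+\vartheta_1$, so $\varphi_*=\varphi^*=\infty$.

\textbf{Case 3:} \emph{Switched-threshold strategy.} Here $\varphi(g)=\theta|g|+\vartheta_1$ for $|g|<G$, and $\varphi(g)=\vartheta$ otherwise. Thus
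\begin{equation}\label{sw}
\varphi^*=\vartheta_s:=\max\{\vartheta,\ \theta G+\vartheta_1\}.
\end{equation}
Taking $a$ large gives $\varphi_*\ge\vartheta$. Suppose in addition that $\vartheta<2G$, and take $a=G$. Every $g$ with $g<G\le g+\varphi(g)$ then lies in $(-G,G)$, so $\varphi(g)\ge\theta(G-\varphi(g))+\vartheta_1$. The two bounds together give $\varphi_*\ge\vartheta_s/(1+\theta)$.

\textbf{Case 4:} \emph{Self-triggered strategy.} Rule \eqref{trigger} is replaced by
\begin{equation}\label{self}
t_{l+1}=t_l+\frac{\theta|d(t_l)|+\vartheta_1}{\max\{|\dot d(t_l^+)|,\ \pi_0\}},\qquad\pi_0>0 .
\end{equation}
We use only the fact that the holding time is a positive continuous function of the time and state at the event.

The next lemma shows what this rule has in common with small thresholds.

\begin{lemma}\label{cont}
Suppose that a smooth law solves a task (a) through a threshold with $\varphi^*\le2D$, or (b) through \eqref{self}, or (c) with continuous transmission $g=d$. Then each plant of the family has trajectories $x(t;x_0)$ starting at $x_0\in K$, with $\omega_i=0$ for $i<n$, that satisfy \eqref{spec} and are jointly continuous in $(t,x_0)$.
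\end{lemma}

\begin{proof}
(a) Connect the same law to the plant through the backlash of Lemma~\ref{play}:
\begin{equation}\label{backlash}
\dot z=F(x),\qquad \dot w=v+h_n(x),\qquad v=\mathcal B[d].
\end{equation}
The operator $\mathcal B$ is causal and Lipschitz. Picard iteration and Gronwall's inequality therefore give unique maximal solutions that depend continuously on $x_0$.

Take one such solution, and let $g$ be the output of \eqref{trigger} driven by its command $d$. We claim that $|v-g|\le D$. At an event $g=d$, so the claim holds there. Between events, $g$ is constant and $d\le g+2D$. Thus $v>g+D$ implies $v>d-D$, and $v$ is nonincreasing on any interval where this holds. Hence $v$ cannot rise above $g+D$. The lower bound is symmetric.

It follows that $\omega_n=v-g$ is an admissible disturbance. With this disturbance, the solution of \eqref{backlash} is the solution of the triggered loop. If its maximal interval were bounded, we could extend $\omega_n$ by zero. The triggered solution exists for all time and stays in $X$, so the solution of \eqref{backlash} could be continued, a contradiction. Thus it is global and satisfies \eqref{spec}.

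(b) Take $\omega=0$. By induction, each $t_l$ and the closed-loop state at $t_l$ are continuous in $x_0$. Given $x_0$ and $t$, choose $l$ with $t_l(x_0)>t$. This inequality persists near $x_0$. The solution on $[0,t]$ is then a concatenation of at most $l$ arcs, each depending continuously on the initial state.

(c) Take $\omega=0$ and use continuous dependence for differential equations.
\end{proof}

\subsection{Stability Analysis}

\begin{theorem}\label{main}
Consider tasks for \eqref{plant} under Assumption~\ref{as}, laws of the form \eqref{law}, and a threshold satisfying \eqref{growth}.
\begin{enumerate}
\item[(i)] If $2D<\varphi_*$, the trigger is complete at level $D$. Each feasible task is solved by a $C^\infty$ law with a bounded command, a scalar $\xi$, and a uniform positive lower bound on the inter-event times. The law also works under sufficiently small continuous noise in the measurement of $x$. If $\mathcal F$ has one element, $\xi$ is not needed.
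\item[(ii)] If $2D\ge\varphi^*$, the trigger is not complete at level $D$.
\item[(iii)] Rule \eqref{self} and continuous transmission are not complete at any level $D\ge0$.
\end{enumerate}
In particular, a threshold that is a nondecreasing function of $|g|$ is complete at level $D$ if and only if
\[
\sup\varphi>2D .
\]
The failures in (ii) and (iii) already occur for a known third-order strict-feedback plant with unit gains.
\end{theorem}

\begin{proof}
For (i), use the law of Section~\ref{design}, evaluated at $x+\nu(t)$, where $\nu$ is continuous and $|\nu|\le\nu_0$. Let $C_k$ be a Lipschitz constant of $k$ in $x$, and let $e_0$ be given by Lemma~\ref{decide}. Choose $\nu_0>0$ so that
\[
\nu_0\le\lambda/2,\qquad(\lambda^{-1}+cC_b)\nu_0\le e_0,\qquad4C_k\nu_0\le\varphi_0 .
\]

\emph{Existence and inter-event times.} We have $|g|\le M$, $|\dot z|\le B$, $|\dot w|\le M+B$ and $\xi\in[1,\bar m]$, and $\dot\xi$ is bounded. Hence $|d(t)-d(\tilde t)|\le C'|t-\tilde t|+\varphi_0/2$, with a constant $C'$ common to all solutions. Events are at least $\varphi_0/(2C')$ apart, and solutions are global. During a joint, $w$ moves by at most $\lambda$.

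\emph{Effect of sorting.} Suppose that the command is $H_\Lambda$. Let $\ell\in\Lambda$, and let $\ell^-$ be the next lower level in $\Lambda$, or $-\infty$ if there is none. By \eqref{sat} and $\nu_0\le\lambda/2$,
\[
\begin{aligned}
\dot w&\ge M_1-P&&\text{for }w\in[\ell^-+\tfrac92\lambda,\ \ell-\lambda],\\
\dot w&\le-(M_1-P)&&\text{for }w\in[\ell+\lambda,\ \ell+\tfrac52\lambda].
\end{aligned}
\]
If $\ell=\max\Lambda$, the second inequality holds for all $w\ge\ell+\lambda$. Thus $w$ moves monotonically into $[\ell-\lambda,\ell+\lambda]$ and stays there, provided it starts in $[\ell^-+5\lambda,\ell+2\lambda]$. For $\ell=\max\Lambda$ the upper restriction on the starting point is not needed. By \eqref{M}, a Sort phase is long enough to finish this motion within $I$.

\emph{Effect of a test.} Suppose that $|\xi-m|\le1/4$ and that $|w-\ell_i|\le2\lambda$ at the start of $\mathrm{Test}_i$. By \eqref{lam}, $|w-\ell_i|\le\mu/4$ throughout the test, so \eqref{test} is in force. A change of time scale does not alter rule \eqref{trigger}. In the time $t'$, the variable $s$ therefore obeys \eqref{gadget}, with $|e|\le e_0$ and
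\[
p=h_n(x)+\omega_n-\lambda c\,\frac{d}{dt}b_{q^i}(z(t)).
\]
During the test, $h_n(x)$ varies by at most $2RL(M+B)\lambda$. The last term has modulus at most $\lambda cC_bB$. By \eqref{lam}, $|p|\le P$ and $p$ ranges in an interval of length at most $2D+\kappa$. So Lemma~\ref{decide} applies.

We have $|(w-\ell_i)/\lambda-s|\le2c$. For $t'\in[R-1,R]$, the quantity $(w-\ell_i)/\lambda$ moves in the direction $\operatorname{sign}s$ at rate at least $M_1-P\ge2c+10$. The test thus ends with one of two outcomes:
\[
w\le\ell_i-10\lambda\ \ \text{(accept)},\qquad w\ge\ell_i+10\lambda\ \ \text{(reject)}.
\]
If $b_{q^i}(z)=1$ at the start of the test, then $s(-R)\le-2$ and the test accepts. If $b_{q^i}(z)=-1$ there, then $s(-R)\ge2$ and the test rejects.

\emph{One period.} Suppose that $|\xi(j\tau)-m_j|\le1/4$, and that $w(j\tau)\in I$ is at least $\mu/2$ from the ends of $I$. Both hold for $j=0$. The state $\xi$ is constant until Hold, so the Sort and Test phases use $m=m_j$.

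$\mathrm{Sort}_1$ brings $w$ within $\lambda$ of $\ell_1$. Suppose that $\mathrm{Sort}_i$ leaves $w$ within $\lambda$ of $\ell_i$, where $i<N$. If $\mathrm{Test}_i$ rejects, then $\mathrm{Sort}_{i+1}$ brings $w$ within $\lambda$ of $\ell_{i+1}$. If it accepts, then $\mathrm{Sort}_{i+1}$ returns $w$ to within $\lambda$ of $\ell_i$. In that case all later phases use a sorting command near $\ell_i$, so $w$ stays within $2\lambda$ of $\ell_i$.

Hence there is an index $i$ such that $|w-\ell_i|\le2\lambda$ from the start of Hold to the end of the period. Define $q_j=q^i$. All the motions just described stay in $I$, and $2\lambda+r/2\le r$. This proves (P2). During Hold, the value of $\beta$ in \eqref{adapt} is $m_{j+1}$, so $|\xi((j+1)\tau)-m_{j+1}|\le1/4$. The hypotheses of this step thus hold again for the next period.

For (P1), note that $z$ stays within $B\tau_0=r$ of $z(j\tau)$ during all tests. If $q^i$ is accepted, then $b_{q^i}(z)\ne-1$ at the start of its test, so $|z(j\tau)-q^i|\le4r$. If $q^i$ is rejected, then $b_{q^i}(z)\ne1$ there, so $|z(j\tau)-q^i|>r$. If all of $q^1,\dots,q^{N-1}$ are rejected and $z(j\tau)\in Z$, the remaining point $q^N$ is within $r$ of $z(j\tau)$. This proves (P1), and Lemma~\ref{finite} gives \eqref{spec}. If $\bar m=1$, then $\xi\equiv1$ and can be omitted. Part (i) follows.

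For (ii) and (iii), Section~\ref{sec4} gives two tasks that are feasible for every $D$ but admit no continuous family of trajectories satisfying \eqref{spec}. By Lemma~\ref{cont}, no smooth law solves them. The second has a known strict-feedback plant with unit gains. The equivalence for nondecreasing thresholds follows from \eqref{mono}.
\end{proof}

Table~\ref{tab} combines Theorem~\ref{main} with Section~\ref{cases}. If $\theta G+\vartheta_1\le\vartheta$, the switched strategy has $\varphi_*=\varphi^*=\vartheta$, so its condition is also exact.

\begin{table}[htbp]
\caption{Completeness of the four strategies}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Strategy & Complete for & Incomplete for\\ \hline
Fixed & $2D<\vartheta$ & $2D\ge\vartheta$\\ \hline
Relative & every $D$ & no $D$\\ \hline
Switched, $\vartheta<2G$ & $2D<\max\{\vartheta,\frac{\vartheta_s}{1+\theta}\}$ & $2D\ge\vartheta_s$\\ \hline
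Self-triggered \eqref{self} & no $D$ & every $D$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The condition involves neither $L$ nor $D_1,\dots,D_{n-1}$. These affect which tasks are feasible, but not which triggers are complete. The unknown function $h_n$ does not count toward $D$ because it is nearly constant during a short test.
\end{remark}

\begin{remark}
A stability proof that uses only the bound $|d-g|\le\varphi(g)$ applies equally to $g=d$. By (iii), no such proof can cover all feasible tasks, even for the relative threshold. Lemma~\ref{decide} also uses the \emph{lower} bound on the jumps, which ordinarily serves only to exclude Zeno behavior.
\end{remark}

\section{Illustrative Examples}\label{sec4}

Both examples have a known plant with $\dot x_3=g+\omega_3$, with $D_1=D_2=0$, and with an arbitrary $D_3=D$. To verify feasibility we use $g=-\gamma(y_3-\alpha)$, saturated at a value that is not reached while $x\in X$. The virtual command $\alpha(t,y_1,y_2)$ is selected from $y(0)$. On the relevant bounded set it is uniformly bounded and Lipschitz, apart from at most four jumps in time. Take $\delta=1/\gamma$. Between jumps, and while $x\in X$, the error $\zeta=x_3-\alpha(t,x_1,x_2)$ satisfies
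\begin{equation}\label{inner}
\dot\zeta=-\gamma\zeta+O(1)\qquad\text{as }\gamma\to\infty .
\end{equation}

\textbf{Example 1.} Take the first equation of the simulation plant of \cite{gong}, followed by two integrators:
\[
\dot x_1=\cos x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=g+\omega_3 .
\]
Let $X=(-1,2)\times(-8,9)\times(-1,1)$ and $K=\{0\}\times[-\pi/2,\pi/2]\times\{0\}$. Let $x_r=0$, $T=5$, and let $\varepsilon>0$ be arbitrary.

\emph{The task is feasible.} Suppose that $y_2(0)\ge0$; otherwise use the mirror image in $(x_2,x_3,g)$. Put $\phi=\min\{y_2(0),\pi/2\}$, and define $\phi'\in[0,\pi/3]$ by $2\cos\phi'=1+\sin\phi$. In the nominal motion, $x_2$ rises at rate $3/4$ from $\phi$ to $\pi/2+\phi'$, falls at the same rate to $\pi/2$, and rests. This takes at most $14\pi/9<5$ time units. Along it, $0\le x_1\le4/3$ and $0\le x_2\le5\pi/6$. The final value of $x_1$ is
\[
\tfrac43\,[\,1-\sin\phi+2(\cos\phi'-1)\,]=0 .
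\]

On $[0,5)$, let $\alpha$ be the nominal rate of $x_2$. By \eqref{inner}, $\int_0^5|\zeta|\,dt=O(1/\gamma)$, so $(x_1,x_2)$ follows the nominal motion to within $O(1/\gamma)$. Also $|x_3|\le3/4+O(1/\gamma)$, because $\dot x_3=-\gamma(x_3-\alpha)+O(1)$ and $|\alpha|\le3/4$. At $t=5$ the state is within $O(1/\gamma)$ of $(0,\pi/2,0)$.

For $t\ge5$ take $\alpha=y_1-2(y_2-\pi/2)$. The linearized $(x_1,x_2)$ dynamics have a double eigenvalue $-1$ and are driven by terms of size $O(1/\gamma)$. So the state stays within $O(1/\gamma)$ of $(0,\pi/2,0)$. Definition~\ref{feas} holds for large $\gamma$.

\emph{No continuous family satisfies \eqref{spec}.} In such a family $|\dot x_2|<1$. Hence $x_2(\pi/2)$ is positive when $x_2(0)=\pi/2$ and negative when $x_2(0)=-\pi/2$. By continuity, some trajectory has $x_2(\pi/2)=0$. On that trajectory $|x_2(t)|\le|t-\pi/2|$, so
\[
x_1(\pi)\ge\int_0^\pi\cos(t-\pi/2)\,dt=2 .
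\]
This violates the constraint.

\textbf{Example 2.} The obstruction does not depend on a gain that changes sign. Let $f$ be smooth, with $f=2$ on $[0,4]$ and $f=0$ on $[9,\infty)$. Consider
\[
\begin{aligned}
\dot x_1&=x_2,\\
\dot x_2&=x_3-x_1-f(x_1^2+x_2^2)\,x_2,\\
\dot x_3&=g+\omega_3 .
\end{aligned}
\]
Let $X=(-5,5)^2\times(-1,1)$, $K=\{x_1^2+x_2^2=16,\ x_3=0\}$, $x_r=4\sin t$ and $\varepsilon=1$.

\emph{The task is feasible for large $T$.} Choose $\phi\in(-\pi,\pi]$ so that $(y_1(0),y_2(0))$ is a nonnegative multiple of $(\sin\phi,\cos\phi)$. Let $\chi_0$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put $x^*(t)=4\sin(t+\phi\chi_0(t/T))$. Then $x^*=x_r$ for $t\ge T$. The curve $(x^*,\dot x^*)$ stays within $O(1/T)$ of the circle of radius $4$, and $\ddot x^*+x^*=O(1/T)$.

Fix $T$ large and take $\alpha=\ddot x^*+x^*-2(y_2-\dot x^*)$. Near that circle $f=0$. The error $(x_1-x^*,x_2-\dot x^*)$ therefore obeys a linear system with a double eigenvalue $-1$, whose initial value and input are $O(1/\gamma)$. Definition~\ref{feas} again holds for large $\gamma$.

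\emph{No continuous family satisfies \eqref{spec}.} Suppose that a trajectory in $X$ has $x_1=x_2=0$ at some time. While $x_1^2+x_2^2\le4$, it obeys $\ddot x_1+2\dot x_1+x_1=x_3$ with $|x_3|<1$. The impulse response $te^{-t}$ gives $|x_1|\le1$ and $|x_2|\le2/e$. So the trajectory never leaves that disc and cannot track $x_r$.

A continuous family satisfying \eqref{spec} would thus deform the circle $K$ in the $(x_1,x_2)$-plane without meeting the origin. Its winding number is initially $1$. At a time $t\ge T$ with $\sin t=1$, the deformed curve lies in $\{x_1>3\}$ and has winding number $0$. This is a contradiction.

Consequently, each of these two tasks is solvable through a fixed threshold exactly when $\vartheta>2D$. Lowering the threshold to $2D$ makes it unsolvable, however the law is redesigned.

For the trigger parameters used in \cite{gong}, the critical disturbance level is infinite for the relative strategy. It lies between $50/11$ and $5$ for the switched strategy ($\vartheta=4$, $G=80$, $\theta=0.1$, $\vartheta_1=2$), and equals $5/2$ for the fixed strategy ($\vartheta=5$). The self-triggered strategy is never complete. This is the order in which \cite{gong} ranks the strategies by simulated accuracy, although accuracy is a different criterion.

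\section{Conclusion}\label{sec5}

For the constrained tracking tasks considered here, a smooth adaptive law acting through a relative threshold can match every bounded causal controller that succeeds with positive slack. A fixed threshold has this property exactly when it exceeds the peak-to-peak input disturbance. Continuous transmission and the self-triggered rule \eqref{self} never have it.

The construction uses a clock and knowledge of the uncertainty families. It may need large inputs, frequent updates and very accurate measurements. The impossibility result for small thresholds does not cover laws that read the held input, such as the one in \cite{sb}. Two questions remain open: the exact critical level for non-monotone thresholds, and the smallest update rate at which completeness can be retained.

\appendix[Proof of Lemma~\ref{finite}]

\textbf{Step 1: Constants.} Let $\Gamma,\bar u,\delta$ be as in Definition~\ref{feas}, and put $B=L+\max_iD_i+\bar u+1$. Choose $\tau>0$ and then $r>0$ so that
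\begin{equation}\label{small}
8(L+1)B\tau\le\delta,\qquad4(L+1)r+10r/\tau\le\delta/8 .
\end{equation}
Put $\tau_0=r/B<\tau$ and $V=r\mathbb Z\cap I$. Let $Q$ be a finite $r$-net of $Z$. By the Arzel\`a--Ascoli theorem, there is a finite set $\mathcal F_0\subset\mathcal F$ that is a $\delta/4$-net of $\mathcal F$ in the uniform norm. Fix one $h^0\in\mathcal H$.

Say that $F\in\mathcal F_0$ \emph{explains} a step $(q,v)\to q'$ if
\begin{equation}\label{explain}
\big|(q'_i-q_i)/\tau-F_i(q,v)\big|\le D_i+\delta/2
\end{equation}
for every component $i<n$.

\textbf{Step 2: Records.} Take $q_0,\dots,q_j\in Q$, where $q_0$ is within $4r$ of the $z$-part of some point of $K$. For each such $q_0$ fix one such point, and let $v_0$ be its $w$-coordinate rounded to $r\mathbb Z$. Write $Y_l=(q_l,v_l)$. Let $y=Y_0$ on $[0,\tau]$, and for $l\ge1$ let $y$ pass linearly from $Y_{l-1}$ to $Y_l$ on $[l\tau,(l+1)\tau]$. Extend $y$ as a constant after its last node. Define $v_{l+1}$ recursively by rounding
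\[
v_l+\tau h^0(Y_l)+\int_{l\tau}^{(l+1)\tau}\Gamma(y)\,dt
\]
to $r\mathbb Z$. This is well defined by causality.

Let $S$ be the set of $F\in\mathcal F_0$ that explain all steps $(q_l,v_l)\to q_{l+1}$ with $l<j$. If $S\ne\emptyset$, call the sequence a \emph{record of type} $(j,S,q_j)$.

Each record defines a path $\tilde x=(\tilde z,\tilde w)$ on $[0,j\tau]$ with $\tilde x(l\tau)=Y_l$. On each step, $\tilde z$ is linear, and $\dot{\tilde w}$ equals $\Gamma(y)+h^0(Y_l)$ plus a constant of modulus at most $r/\tau$ that accounts for the rounding. Then
\[
|\dot{\tilde x}|\le B,\qquad|y-\tilde x|\le2B\tau\le\delta,\qquad\operatorname{dist}(\tilde x(0),K)\le4r\le\delta .
\]
For any $F\in S$, this path solves \eqref{plant} for the plant $(F,h^0)$ with input $\Gamma(y)$. The disturbances are at most $D_i+\delta/2+LB\tau\le D_i+\delta$ for $i<n$, and at most $LB\tau+r/\tau\le\delta$ for $i=n$. Definition~\ref{feas} therefore shows that, on $[0,j\tau]$,
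\begin{equation}\label{guide}
\begin{gathered}
\operatorname{dist}(\tilde x(t),\R^n\setminus X)>\delta,\\
|\tilde x_1(t)-x_r(t)|<\varepsilon-\delta\quad\text{if }t\ge T .
\end{gathered}
\end{equation}
In particular, $v_j\in V$.

\textbf{Step 3: Tables.} For every type $(j,S,q)$ that occurs, fix one representative record, and let $v(j,S,q)$ be its last value $v_j$. For all other triples put $v(j,S,q)=0$.

Given readings $q_0,q_1,\dots$, put $S_0=\mathcal F_0$ and let the output at step $j$ be $u_j=v(j,S_j,q_j)$. Let $S_{j+1}$ consist of the members of $S_j$ that explain $(q_j,u_j)\to q_{j+1}$. To compute $u_j$ from $j$ and $q_j$, it is enough to remember $(S_{j-1},q_{j-1})$, and nothing is needed at $j=0$. These pairs form a finite set, which we number as $\mathcal M$. This defines $\out_j$ and $\nxt_j$.

\textbf{Step 4: Verification.} Let $x$ satisfy (P1) and (P2) for a plant $(F,h_n)$. Choose $F^0\in\mathcal F_0$ within $\delta/4$ of $F$. We show by induction that $z(j\tau)\in Z$, that $F^0\in S_j$, and that $(j,S_j,q_j)$ is the type of a record. For $j=0$ this follows from $x(0)\in K$ and (P1).

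Assume the claim for $j$. On $[j\tau,(j+1)\tau]$ we have $|z-q_j|\le4r+B\tau<\delta$. By \eqref{guide}, $z$ stays in $Z$ on this interval, so (P1) applies at $j+1$ as well. Integrate $\dot z$ over the interval. Use (P2) after the first $\tau_0$ time units and the bound $|F|\le L$ before. Component $i$ of $(q_{j+1}-q_j)/\tau-F(q_j,u_j)$ then has modulus at most
\[
D_i+\frac{8r}{\tau}+\frac{2L\tau_0}{\tau}+L(4r+B\tau)\le D_i+\frac\delta4,
\]
by \eqref{small}. Thus $F^0$ explains this step, and $F^0\in S_{j+1}$. Appending $q_{j+1}$ to the representative of $(j,S_j,q_j)$ gives a record of type $(j+1,S_{j+1},q_{j+1})$. This completes the induction.

On $[j\tau,(j+1)\tau]$, the path of this extended record satisfies $|z-\tilde z|\le4r+2B\tau<\delta$. So \eqref{guide} gives the tracking bound in \eqref{spec}. The constraints hold because $z\in Z$ and, by (P2), $w\in I$.

Finally, if $\mathcal F$ has one element, the induction gives $S_j=\mathcal F$ for all $j$. The output $v(j,\mathcal F,q_j)$ then needs no memory. \hfill$\square$

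\begin{thebibliography}{99}
\bibitem{xing} L. Xing, C. Wen, Z. Liu, H. Su, and J. Cai, ``Event-triggered adaptive control for a class of uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{gong} C. Gong, Z. Wang, G. Jiang, X. Wang, and Y. Ji, ``Effective fixed-time control for constrained nonlinear system,'' arXiv:2505.20870, 2025.
\bibitem{br} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{guo} C. Guo, J. Hu, J. Hao, S. \v{C}elikovsk\'y, and X. Hu, ``Fixed-time safe tracking control of uncertain high-order nonlinear pure-feedback systems via unified transformation functions,'' arXiv:2305.00505, 2023.
\bibitem{sontag} E. D. Sontag, ``Stability and stabilization: Discontinuities and the effect of disturbances,'' arXiv:math/9902026, 1999.
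\bibitem{lamport} L. Lamport, ``Buridan's principle,'' \emph{Found. Phys.}, vol. 42, 2012.
\bibitem{kk} M. D. Kvalheim and D. E. Koditschek, ``Necessary conditions for feedback stabilization and safety,'' arXiv:2106.00215, 2021.
\bibitem{clss} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\bibitem{cs} F. H. Clarke and R. J. Stern, ``State constrained feedback stabilization,'' \emph{SIAM J. Control Optim.}, vol. 42, 2003.
\bibitem{ab} F. Ancona and A. Bressan, ``Nearly time optimal stabilizing patchy feedbacks,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 24, 2007.
\bibitem{pgt} C. Prieur, R. Goebel, and A. R. Teel, ``Hybrid feedback control and robust stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{liu} J. Liu, ``Robust abstractions for control synthesis: Completeness via robustness for linear-time properties,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2017.
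\bibitem{astrom} K. J. \AA str\"om and B. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{ah} D. J. Antunes and J. P. Hespanha, ``Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate,'' arXiv:2310.17033, 2023.
\bibitem{sb} J. Schaa and T. Berger, ``Event-triggered funnel control for output reference tracking of unknown nonlinear systems,'' arXiv:2610.22153, 2026.
\bibitem{ks} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{reif} J. H. Reif, ``The complexity of two-player games of incomplete information,'' \emph{J. Comput. Syst. Sci.}, vol. 29, 1984.
\bibitem{branicky} M. S. Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 138, 1995.
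\bibitem{bs} M. Brokate and J. Sprekels, \emph{Hysteresis and Phase Transitions}. Springer, 1996.
\end{thebibliography}

\end{document}
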